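\documentclass[11pt,leqno]{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tol}{\epsilon_f^{\star}}

\title{On Noise Tolerance of Random Subspace Trust-Region Methods.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Derivative-free trust-region methods that work in random subspaces of $\R^n$ of fixed dimension $q$ find an $\epsilon$-stationary point with $\cO(n\epsilon^{-2})$ exact function values. Their full-space counterparts tolerate errors of order $\epsilon^2/n$ in these values. We show that the subspace methods tolerate less, and we find the exact order. Suppose that $n\ge 2q$, that the subspaces are independent and identically distributed, that an accepted step gives sufficient decrease and enlarges the radius by a bounded factor, and that each rejection multiplies the radius by $\gamma\in[1/2,1)$. For fixed parameters and small $\epsilon$, rounding errors of order
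\[
\frac{\epsilon^2}{n}\exp\left(-2\sqrt{\frac{\ln(1/\gamma)\,\ln(n/\epsilon^2)}{q}}\right)
\]
can prevent such a method, with probability at least $3/4$, from ever reaching an $\epsilon$-stationary point of a convex function. This holds for every distribution of the subspaces and every way of building models. Errors smaller by a constant factor are tolerated by the method of Chaudhry and Scheinberg with Haar subspaces and finite differences, at no cost in the order of its complexity. If the subspaces are only known to be well aligned with a fixed probability, the tolerance can be polynomially smaller, and we determine the exponent.
\end{abstract}

\section{Introduction.}
Model-based trust-region methods are a standard tool for minimizing a function whose derivatives are unavailable \cite{CSV}. Their cost grows quickly with the number of variables $n$. A popular response is to compute each step in a random subspace of small dimension $q$ \cite{CR,DW}, an idea that is also used in direct search \cite{RR}. Chaudhry and Scheinberg \cite{CS} proved that, for fixed $q$, uniformly distributed (Haar) subspaces improve their bound on the number of function values from $\cO(n^2\epsilon^{-2})$ to $\cO(n\epsilon^{-2})$. Cartis and Roberts \cite{CR2} have since obtained the same order with rescaled Johnson--Lindenstrauss matrices.

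The full-space results of \cite{CS} allow errors of size $\epsilon_f$ in the function values, provided that $\epsilon_f\le c\,\epsilon^2/n$ for a suitable constant $c$; see also \cite[Section 2]{CSS}. The subspace results require exact values, and the noisy case is left there as an open problem. The obstacle is that a few badly aligned subspaces in a row shrink the trust region even when the gradient is large. Chaudhry, Scheinberg and Sun \cite{CSS} later handled deterministic noise by modifying the subspace method. We ask how much noise can be tolerated without such a modification, and whether better models or better random subspaces can restore the level $\epsilon^2/n$.

Let $\gamma\in[1/2,1)$ be the factor by which a rejection shrinks the radius, and let $\lambda=\ln(1/\gamma)$. For $n\ge2q$ and small $\epsilon$, with $q$ and the other parameters fixed, the answer is
\begin{equation}\label{eq:answer}
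\frac{\epsilon^2}{n}\exp\left(-2\sqrt{\frac{\lambda\ln(n/\epsilon^2)}{q}}\right),
\end{equation}
up to a constant factor. Our results are as follows.
\begin{enumerate}
\item Rounding errors of order \eqref{eq:answer} can stall the method permanently (Theorem \ref{thm:lower}). The subspaces may be drawn independently from any one distribution, and the steps may be computed with any number of function values. Relaxing the ratio test by a multiple of $\epsilon_f$ does not help, if the models are built from values in the trust region and the errors may depend on the current iterate (Theorem \ref{thm:relaxed}).
\item With Haar subspaces, the finite difference method of \cite{CS} tolerates errors of order \eqref{eq:answer} and keeps its $\cO(n\epsilon^{-2})$ complexity (Theorem \ref{thm:upper}). Hence the constant $2$ in \eqref{eq:answer} is exact, and the Haar distribution is optimal up to a constant factor.
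\item The analysis in \cite{CS} uses only that each subspace is well aligned with probability $\theta>1/2$. Under this hypothesis the worst-case tolerance of that method has order $(\epsilon^2/n)^{1+1/\alpha}$, where $\alpha=\lambda^{-1}\ln\frac{\theta}{1-\theta}$ and $\theta=243/443$ is the value used in \cite{CS} (Theorem \ref{thm:poly} and Proposition \ref{prop:example}, the latter for $q\ge4$). For $\gamma=1/2$ this is about $(\epsilon^2/n)^{4.56}$.
\end{enumerate}

The earlier work closest in technique is that of Jin, Scheinberg and Xie \cite{JSX}. They bound the step size of an adaptive stochastic method from below by comparing it with a random walk of constant drift, and they observe that taking $\gamma$ close to $1$ keeps the step size from becoming small. Our positive results follow that idea, with a drift that depends on the radius, and they count iterations as in \cite{CaS,GRVZ}. Huang and Zhang \cite{HZ} study non-convergence of probabilistic direct search with exact values when descent directions are too unlikely. The methods studied here can converge with exact values and still fail under noise, because one rare excursion of the radius becomes irreversible. We are not aware of an earlier bound that quantifies this loss.

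We consider the problem $\min_{x\in\R^n}\phi(x)$, started from $x_0$, under the following assumptions.

\begin{assumption}[\textbf{Smoothness and initial gap}]\label{as:phi}
The gradient of $\phi$ is $L$-Lipschitz continuous on $\R^n$, and $\phi(x_0)-\inf\phi\le\Phi$.
\end{assumption}

\begin{assumption}[\textbf{Bounded deterministic noise}]\label{as:f}
The oracle returns the values of a Borel function $f$ such that $|f(x)-\phi(x)|\le\epsilon_f$ for all $x$.
\end{assumption}

Section \ref{sec:framework} defines the class of methods. Section \ref{sec:lower} constructs the examples on which they stall, and Section \ref{sec:upper} proves the matching guarantee. Section \ref{sec:poly} treats subspaces that are well aligned with a fixed probability.

\section{Random subspace methods and noise tolerance.}
\label{sec:framework}
Let $\mu$ be a probability distribution on the $n\times q$ matrices with orthonormal columns. Algorithm \ref{alg:frame} retains only the features of a subspace method that our negative results use.

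\begin{algorithm}[ht]
\caption{~\textbf{Random subspace framework}}
\label{alg:frame}
{\bf Inputs:} An oracle $f$, a distribution $\mu$, $x_0$, $\Delta_0>0$, $C_2>0$, $\gamma\in[1/2,1)$, $\Gamma\ge1$.\\
\For{$k=0,1,2,\dots$}{
\nl Draw $Q_k$ from $\mu$, independently of the past.\\
\nl Choose $s_k$ in the range of $Q_k$ with $\|s_k\|\le\Delta_k$. Declare the iteration successful or unsuccessful, subject to \eqref{eq:decrease}.\\
\nl If it is successful, set $x_{k+1}=x_k+s_k$ and choose $\Delta_{k+1}\in[\Delta_k,\Gamma\Delta_k]$. Otherwise set $x_{k+1}=x_k$ and $\Delta_{k+1}=\gamma\Delta_k$.
}
\end{algorithm}

The only requirement in Step 2 is that every successful iteration satisfies
\begin{equation}\label{eq:decrease}
f(x_k)-f(x_k+s_k)\ge C_2\Delta_k^2.
\end{equation}
Otherwise the choices in Steps 2 and 3 follow arbitrary measurable rules. These may be randomized, may use the whole history, and may call the oracle any number of times.

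Our positive results concern Algorithm \ref{alg:fd}. It is Algorithm 3 of \cite{CS} with forward differences of length $\Delta_k$, applied without change to the noisy oracle. It uses at most $q+1$ new function values per iteration.

\begin{algorithm}[ht]
\caption{~\textbf{Subspace trust-region method with finite differences}}
\label{alg:fd}
{\bf Inputs:} $f$, $\mu$, $x_0$, $\Delta_0>0$, $\gamma\in[1/2,1)$, $\eta_1\in(0,1)$, $\eta_2>0$, $\kappa_{fcd}\in(0,1]$, $\kappa_{bhm}>0$.\\
\For{$k=0,1,2,\dots$}{
\nl Draw $Q_k$ from $\mu$, independently of the past. Let $g_k\in\R^q$ have entries $(f(x_k+\Delta_kQ_ke_i)-f(x_k))/\Delta_k$. Let $m_k(w)=g_k^Tw+\frac12w^TH_kw$, where $H_k$ is symmetric and $\|H_k\|\le\kappa_{bhm}$.\\
\nl Set $s_k=Q_kw_k$, where $\|w_k\|\le\Delta_k$ and $-m_k(w_k)\ge\frac{\kappa_{fcd}}{2}\|g_k\|\min\{\|g_k\|/\kappa_{bhm},\Delta_k\}$.\\
\nl If $\|g_k\|\ge\eta_2\Delta_k$ and $f(x_k)-f(x_k+s_k)\ge-\eta_1m_k(w_k)$, set $(x_{k+1},\Delta_{k+1})=(x_k+s_k,\gamma^{-1}\Delta_k)$. Otherwise set $(x_{k+1},\Delta_{k+1})=(x_k,\gamma\Delta_k)$.
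}
\end{algorithm}

The two tests in Step 3 and the Cauchy decrease in Step 2 give \eqref{eq:decrease} with
\begin{equation}\label{eq:C2}
C_2=\frac{\eta_1\eta_2\kappa_{fcd}}{2}\min\left\{\frac{\eta_2}{\kappa_{bhm}},1\right\}.
\end{equation}
Thus Algorithm \ref{alg:fd} is an instance of Algorithm \ref{alg:frame} with $\Gamma=2$. So is the geometry-correcting subspace method \cite[Algorithm 4]{CS}, for any space of polynomials. Its geometry-correcting iterations leave the iterate, the radius and the subspace unchanged, so they can be absorbed into Step 2.

Let $K_\epsilon\in\{0,1,\dots,\infty\}$ be the first $k$ with $\|\nabla\phi(x_k)\|\le\epsilon$. We write $\lambda=\ln(1/\gamma)\in(0,\ln2]$ throughout.

\begin{definition}[Noise tolerance]
Given $n,\epsilon,L,\Phi$, the noise tolerance $\tol$ of a method is the supremum of the $\epsilon_f\ge0$ such that $\Prob[K_\epsilon<\infty]\ge1/2$ for all $\phi$ and $f$ satisfying Assumptions \ref{as:phi} and \ref{as:f}. It is zero if there is no such $\epsilon_f$.
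\end{definition}

The definition places no limit on the number of iterations.

\section{Stalling under rounding errors.}
\label{sec:lower}
The objective in our examples is a long ramp. Assume that $\epsilon^2\le L\Phi/4$. Put $\sigma=2\epsilon$, and define $\xi_0$ by $\sigma\xi_0=\Phi-\sigma^2/(2L)$, so that $\sigma\xi_0\ge\Phi/2$. Let $\psi:\R\to\R$ satisfy
\[
\psi(0)=0,\qquad \psi'(\xi)=\min\{0,\,-\sigma+L(\xi-\xi_0)_+\}.
\]
For a unit vector $v$ and a number $h>0$, define
\begin{equation}\label{eq:instance}
\phi(x)=\psi\big(v^T(x-x_0)\big),\qquad f(x)=h\lceil\phi(x)/h\rceil.
\end{equation}
Then $\phi$ is convex, $\inf\phi=-\Phi$, and Assumption \ref{as:phi} holds. Since $\phi\le f<\phi+h$, Assumption \ref{as:f} holds whenever $h\le\epsilon_f$.

For a run of Algorithm \ref{alg:frame} on \eqref{eq:instance}, let
\[
a_k=\|Q_k^Tv\|\in[0,1],\qquad d_k=|\phi(x_k)-\phi(x_{k+1})|.
\]
A step of length at most $\Delta_k$ in the range of $Q_k$ changes $\phi$ by at most $\sigma a_k\Delta_k$. Moreover, $\|\nabla\phi(x)\|=2\epsilon$ whenever $\phi(x)\ge-\Phi/2$. By Markov's inequality,
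\begin{equation}\label{eq:markov}
\Prob[K_\epsilon<\infty]\le\frac{2}{\Phi}\,\E\sum_{k\ge0}d_k.
\end{equation}

\begin{lemma}[progress in one iteration]\label{lem:progress}
For every $k$ we have $d_k\le\sigma^2a_k^2/C_2+h$.
\end{lemma}
\begin{proof}
We may assume that iteration $k$ is successful. Let $P=\sigma a_k\Delta_k$ and $X=\sigma^2a_k^2/C_2$. By \eqref{eq:decrease} and $\phi\le f<\phi+h$, we have $C_2\Delta_k^2<P+h$. Hence $P^2=XC_2\Delta_k^2\le X(P+h)$. If $P>X+h$, then $P^2>XP+hP\ge X(P+h)$, a contradiction. So $d_k\le P\le X+h$.
\end{proof}

We call iteration $k$ \emph{blocked} if
\begin{equation}\label{eq:blocked}
a_k\le b(\Delta_k),\qquad\text{where}\quad b(\Delta)=\frac1\sigma\max\left\{\frac{C_2\Delta}{4},\ \frac{h}{2\Delta}\right\}.
\end{equation}
For large $\Delta_k$, a blocked subspace offers too little decrease. For small $\Delta_k$, the decrease it offers is less than the rounding unit. Such a step may still cross a jump of $f$, but it cannot do so twice in a row.

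\begin{lemma}[blocked iterations stall]\label{lem:blocked}
If iteration $k$ is blocked and successful, then $C_2\Delta_k^2\le2h$ and $d_k\le h/2$. Any sequence of consecutive blocked iterations contains at most one successful iteration.
\end{lemma}
\begin{proof}
Let $k$ be blocked and successful. If $C_2\Delta_k^2>2h$, then \eqref{eq:blocked} reads $\sigma a_k\Delta_k\le C_2\Delta_k^2/4$. In that case $f(x_k)-f(x_{k+1})<C_2\Delta_k^2/4+h<C_2\Delta_k^2$, contrary to \eqref{eq:decrease}. So $C_2\Delta_k^2\le2h$, and \eqref{eq:blocked} gives $d_k\le\sigma a_k\Delta_k\le h/2$.

The values of $f$ are multiples of $h$, so $f(x_{k+1})\le f(x_k)-h$. Therefore
\[
\phi(x_{k+1})\ge\phi(x_k)-h/2>f(x_k)-3h/2\ge f(x_{k+1})-h/2.
\]
Suppose that the next successful iteration $k'$ is also blocked. Then $x_{k'}=x_{k+1}$ and $d_{k'}\le h/2$, so $f(x_{k'+1})\ge\phi(x_{k'+1})>f(x_{k'})-h$. This forces $f(x_{k'+1})\ge f(x_{k'})$, which contradicts \eqref{eq:decrease}.
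\end{proof}

\subsection{A poorly aligned direction for every distribution.}
We need a direction $v$ for which $\|Q^Tv\|$ is small about as often as it would be under the Haar distribution. For a single threshold this follows by averaging over $v$. The radius passes through many scales, however, and one $v$ must serve for all of them. We obtain it by drawing a subspace from $\mu$ and taking a random direction orthogonal to that subspace.

\begin{lemma}[one direction for all scales]\label{lem:direction}
Let $n\ge2q$ and $\omega=20\sqrt{q/n}$. For every $\mu$ and all $t_1,\dots,t_\ell\in(0,1]$, there is a unit vector $v$ such that, for $Q$ drawn from $\mu$,
\[
\E\|Q^Tv\|^2\le\omega^2
\qquad\text{and}\qquad
\prod_{j=1}^{\ell}\Prob\big[\|Q^Tv\|\le\omega t_j\big]\ge\prod_{j=1}^{\ell}(t_j/9)^q.
\]
\end{lemma}
\begin{proof}
For $r>0$ and $y\in\R^n$, let $G_r(y)=\mu\{Q:\|Q^Ty\|\le r\}$. Let $p_r$ be the probability that a standard Gaussian vector in $\R^q$ has norm at most $r$. Draw $Q$ from $\mu$ and, independently, a standard Gaussian vector $z\in\R^n$. Put $u=(I-QQ^T)z$.

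Consider the event $\mathcal A=\{\|Q^Tz\|\le r\}$. Given $Q$, it is independent of $u$ and has probability $p_r$. It is therefore independent of $u$. On $\mathcal A$ we have $\|u-z\|\le r$, so $G_{2r}(u)\ge G_r(z)$. Also $\Prob[\mathcal A\mid z]=G_r(z)$, and in particular $G_r(z)>0$ almost surely on $\mathcal A$. It follows that
\begin{equation}\label{eq:planted}
\E\left[\frac{p_r}{G_{2r}(u)}\right]
=\E\left[\frac{1}{G_{2r}(u)};\,\mathcal A\right]
\le\E\left[\frac{1}{G_r(z)};\,\mathcal A\right]\le1.
\end{equation}

Let $\Sigma=\E[QQ^T]$. Then $\E[u^T\Sigma u]\le\operatorname{Tr}\Sigma=q$. The variable $\|u\|^2$ is chi-squared with $n-q$ degrees of freedom. By the Chernoff bound, $\Prob[\|u\|^2<(n-q)/48]\le(e/48)^{(n-q)/2}<1/4$. Put $r_j=t_j\sqrt q$. By these estimates and Markov's inequality, each of the inequalities
\[
\frac1\ell\sum_{j=1}^{\ell}\frac{p_{r_j}}{G_{2r_j}(u)}\le4,\qquad u^T\Sigma u\le4q,\qquad\|u\|^2\ge\frac{n}{96}
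\]
fails with probability at most $1/4$. Fix a vector $u$ that satisfies all three, and let $v=u/\|u\|$.

Now $v^T\Sigma v\le384q/n\le\omega^2$, which is the first claim. Since $2r_j/\|u\|\le\omega t_j$, the $j$th factor in the second claim is at least $G_{2r_j}(u)$. The inequality between the arithmetic and geometric means gives $\prod_jG_{2r_j}(u)\ge\prod_j(p_{r_j}/4)$. Finally, the ball of radius $r_j$ contains $[-t_j,t_j]^q$, and the standard normal density exceeds $0.24$ on $[-1,1]$. Hence $p_{r_j}/4\ge(0.48t_j)^q/4\ge(t_j/9)^q$.
\end{proof}

\subsection{The limit on noise tolerance.}
The three lemmas give our main result. Its numerical constants are large, and we have not tried to reduce them. They do not depend on any parameter of the problem or the method.

\begin{theorem}\label{thm:lower}
Let $n\ge2q$, $\delta\in(0,1)$ and $0<\epsilon^2\le\Phi\min\{L/4,\ \delta C_2/\Gamma^2\}$. Define
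\[
T=\frac{nC_2\Phi}{\Gamma^2q\epsilon^2},\qquad D=\sqrt{\frac{\lambda\ln(\delta T)}{q}},
\]
and suppose that
\begin{equation}\label{eq:lowercond}
D\ge8\qquad\text{and}\qquad\epsilon_f\ge e^{29}\,\frac{\Gamma^2q\epsilon^2}{nC_2}\,e^{-2D}.
\end{equation}
Then for every $\mu$ there are a unit vector $v$ and $h\in(0,\epsilon_f]$ such that every instance of Algorithm \ref{alg:frame} with parameters $\mu,C_2,\gamma,\Gamma$, applied to \eqref{eq:instance} with any $\Delta_0>0$, satisfies $\Prob[K_\epsilon<\infty]\le\delta$.
\end{theorem}
\begin{proof}
Let $U=D-8\ge0$, and let $\omega$ be as in Lemma \ref{lem:direction}. Note that $\Gamma^2\sigma^2\omega^2/C_2=1600\,\Phi/T$. Set
\[
h=\frac{128\,\Gamma^2\sigma^2\omega^2}{C_2}\,e^{-2U}=204800\,\frac{\Phi}{T}\,e^{16-2D}.
\]
By \eqref{eq:lowercond}, $h\le\epsilon_f$. For $j\in\Z$ define $R_j=\gamma^j\sqrt{2h/C_2}$ and $t_j=e^{|j|\lambda-U}$. Substituting in \eqref{eq:blocked} gives
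\begin{equation}\label{eq:bR}
b(R_j)=\sigma^{-1}\sqrt{C_2h/8}\;e^{|j|\lambda}=4\Gamma\omega t_j.
\end{equation}
The set $J=\{j:t_j<2\}$ is finite and contains $0$. Choose $v$ by applying Lemma \ref{lem:direction} to the numbers $\min\{t_j,1\}$, $j\in J$. Write $a=\|Q^Tv\|$ for $Q$ drawn from $\mu$.

We first show that
\begin{equation}\label{eq:pi}
\pi:=\prod_{j\in\Z}\Prob[a\le\omega t_j]\ge\exp\left(-\frac q\lambda(U+4)^2\right).
\end{equation}
For $j\in J$ we have $|j|\lambda<U+\ln2$. Since $\ln18<3$, this gives $\ln(9/\min\{t_j,1\})\le U+3-|j|\lambda$. Comparison with an integral shows that
\[
\sum_{j\in\Z}(U+3-|j|\lambda)_+\le(U+3)+\frac{(U+3)^2}{\lambda}.
\]
As $\lambda<1$, the factors with $j\in J$ have product at least $\exp(-\frac q\lambda[(U+3)^2+U+3])$. For $j\notin J$, Markov's inequality gives $\Prob[a\le\omega t_j]\ge1-t_j^{-2}\ge\exp(-2t_j^{-2})$. These indices form two geometric tails, and $1-\gamma^2\ge\lambda$ for $\gamma\in[1/2,1)$. Thus $\sum_{j\notin J}t_j^{-2}\le\frac{1}{2(1-\gamma^2)}\le\frac1{2\lambda}$. The remaining factors therefore have product at least $e^{-1/\lambda}$, and \eqref{eq:pi} follows.

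Next we divide the run into \emph{phases}, the first of which starts at iteration $0$. Suppose that a phase starts at iteration $k$, and let $j$ satisfy $R_j\le\Delta_k<R_j/\gamma$. For $i\ge0$, say that iteration $k+i$ \emph{passes} if $a_{k+i}\le\omega t_{j+i}$. The phase ends with the first iteration that does not pass, and the next phase starts at the following iteration. Given the history before iteration $k$, the variables $a_k,a_{k+1},\dots$ are independent copies of $a$. So the phase lasts forever with conditional probability at least $\pi$, and the expected number of phases is at most $1/\pi$.

We claim that every passing iteration of a phase is blocked. Suppose that iterations $k,\dots,k+i-1$ are blocked. By Lemma \ref{lem:blocked}, at most one of them is successful. Hence $\Delta_{k+i}/(\gamma^i\Delta_k)\in[1,\Gamma/\gamma]$, and so $\Delta_{k+i}\in[R_{j+i},4\Gamma R_{j+i}]$. By \eqref{eq:blocked} and \eqref{eq:bR},
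\[
b(\Delta_{k+i})\ge\frac{b(R_{j+i})}{4\Gamma}=\omega t_{j+i}.
\]
Thus iteration $k+i$ is blocked if it passes, and the claim follows by induction.

By the claim and Lemma \ref{lem:blocked}, the passing iterations of a phase contribute at most $h/2$ in total to the sum in \eqref{eq:markov}. Since $a_{k+i}\le1$, iteration $k+i$ can end the phase only if $i$ belongs to $I=\{i\ge0:\omega t_{j+i}<1\}$. This set is known when the phase starts, and
\[
|I|\le M:=1+\frac{2U+\ln(n/q)}{\lambda}.
\]
By Lemma \ref{lem:progress}, the iteration that ends the phase, if there is one, contributes at most $h+\frac{\sigma^2}{C_2}\sum_{i\in I}a_{k+i}^2$. The conditional expected contribution of the whole phase is therefore at most
\[
\frac{3h}{2}+\frac{M\sigma^2\omega^2}{C_2}\le(192+M)\,\frac{1600\,\Phi}{T}\le193M\,\frac{1600\,\Phi}{T}.
\]
Summing over the phases and using \eqref{eq:markov}, we obtain $\Prob[K_\epsilon<\infty]\le e^{14}M/(\pi T)$.

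It remains to compare this bound with $\delta$. Put $y=q/\lambda$, so that $y\ge1/\lambda\ge1$ and $\ln(\delta T)=yD^2$. The assumption on $\epsilon$ gives $n/q\le\delta T$. Hence $M\le1+y(2D+yD^2)=(1+yD)^2\le e^{2yD}$. By \eqref{eq:pi} and $D\ge8$,
\[
\ln\frac{e^{14}M}{\pi\,\delta T}\le14+2yD+y(D-4)^2-yD^2=14-y(6D-16)<0.\qedhere
\]
\end{proof}

\subsection{The case of a relaxed ratio test.}
A common way to protect a trust-region method from noise is to add a multiple of $\epsilon_f$ to the observed decrease \cite{CBS,SN}. For a constant $\varrho\ge0$, we model this by replacing \eqref{eq:decrease} with two requirements on a successful iteration:
\begin{equation}\label{eq:relaxed}
\begin{aligned}
&f(x_k)-f(x_k+s_k)+\varrho\epsilon_f\ge C_2\Delta_k^2,\\
&f\text{ is not constant on }\{x_k+Q_kw:\|w\|\le\Delta_k\}.
\end{aligned}
\end{equation}
The second follows from the test $\|g_k\|\ge\eta_2\Delta_k$ when $g_k$ is computed from values sampled in the current trust region and vanishes for constant data, as in Algorithm \ref{alg:fd}.

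In this subsection only, we use a stronger adversary than Assumption \ref{as:f} permits. During iteration $k$ all values, including the one at $x_k$, come from
\begin{equation}\label{eq:warm}
f_k(x)=\begin{cases}\phi(x_k)&\text{if }|\phi(x)-\phi(x_k)|\le\epsilon_f,\\ \phi(x)&\text{otherwise,}\end{cases}
\end{equation}
and \eqref{eq:relaxed} is read with $f=f_k$. The error is still at most $\epsilon_f$, but it depends on the current iterate. One may think of an inner solver that starts from its answer at $x_k$ and does no work if that answer is already accurate enough.

\begin{theorem}\label{thm:relaxed}
Theorem \ref{thm:lower} remains true if \eqref{eq:decrease} is replaced by \eqref{eq:relaxed}, the oracle is replaced by \eqref{eq:warm}, and $C_2$ is replaced by $C_2'=C_2/(1+\varrho)$ in the assumption on $\epsilon$, in $T$ and in \eqref{eq:lowercond}.
\end{theorem}
\begin{proof}
Let iteration $k$ be successful. The second requirement in \eqref{eq:relaxed} gives $\sigma a_k\Delta_k>\epsilon_f$. The first then gives $C_2\Delta_k^2\le(1+\varrho)\sigma a_k\Delta_k$. Thus $\sigma a_k\Delta_k\ge\max\{C_2'\Delta_k^2,\epsilon_f\}$.

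Define blocked iterations using $C_2'$ and any $h\in(0,\epsilon_f]$. The last inequality shows that no blocked iteration is successful. It also shows that $d_k\le\sigma a_k\Delta_k\le\sigma^2a_k^2/C_2'$ on successful iterations. So the conclusions of Lemmas \ref{lem:progress} and \ref{lem:blocked} hold with $C_2'$. The proof of Theorem \ref{thm:lower} uses the oracle and the acceptance test only through these two lemmas.
\end{proof}

\section{A matching guarantee for Haar subspaces.}
\label{sec:upper}
We now analyze Algorithm \ref{alg:fd} under Assumptions \ref{as:phi} and \ref{as:f}. Let $C_2$ be as in \eqref{eq:C2}, and put
\[
\beta=(1-\eta_1)\kappa_{fcd},\qquad A=\frac{3\sqrt q\,L+\kappa_{bhm}+\eta_2}{\beta},\qquad B=\frac{10\sqrt q}{\beta}.
\]
The first lemma is the usual sufficient condition for success, with the noise term kept explicit.

\begin{lemma}[a large projected gradient implies success]\label{lem:success}
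If $\|Q_k^T\nabla\phi(x_k)\|\ge A\Delta_k+B\epsilon_f/\Delta_k$, then iteration $k$ is successful.
\end{lemma}
\begin{proof}
Let $\zeta=\sqrt q\,(L\Delta_k/2+2\epsilon_f/\Delta_k)$. Applying Taylor's theorem to each entry gives $\|g_k-Q_k^T\nabla\phi(x_k)\|\le\zeta$. Similarly,
\[
|f(x_k+s_k)-f(x_k)-m_k(w_k)|\le\zeta\Delta_k+\frac{L+\kappa_{bhm}}{2}\Delta_k^2+2\epsilon_f\le2\zeta\Delta_k+\frac{\kappa_{bhm}}{2}\Delta_k^2.
\]
The hypothesis implies $\beta\|Q_k^T\nabla\phi(x_k)\|\ge5\zeta+(\kappa_{bhm}+\eta_2)\Delta_k$. Since $\beta\le1$, we get $\beta\|g_k\|\ge4\zeta+(\kappa_{bhm}+\eta_2)\Delta_k$. In particular $\|g_k\|\ge\max\{\eta_2,\kappa_{bhm}\}\Delta_k$, and
\[
-(1-\eta_1)m_k(w_k)\ge\frac\beta2\|g_k\|\Delta_k\ge2\zeta\Delta_k+\frac{\kappa_{bhm}}{2}\Delta_k^2.
\]
The two displays give $f(x_k)-f(x_k+s_k)\ge-\eta_1m_k(w_k)$.
\end{proof}

Given a reference radius $\bar\Delta\in(0,\Delta_0]$, define the \emph{level} $j_k\in\Z$ by $\gamma^{j_k+1}\bar\Delta<\Delta_k\le\gamma^{j_k}\bar\Delta$. The level falls by one on a successful iteration and rises by one otherwise. Let
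\begin{equation}\label{eq:N0}
N_0=\frac{16\Phi}{C_2\bar\Delta^2}+1+\frac1\lambda\ln\frac{\Delta_0}{\bar\Delta}.
\end{equation}

\begin{lemma}[excursions of the radius]\label{lem:walk}
Let $\epsilon_f\le\Phi/2$, $p<1/2$ and $p_0,\dots,p_\ell\in(0,p]$. Suppose that, whenever $k<K_\epsilon$ and $j_k=j\in\{0,\dots,\ell\}$, iteration $k$ is unsuccessful with probability at most $p_j$, conditionally on the past. Then for every integer $N\ge2N_0/(1-2p)$,
\[
\Prob[K_\epsilon>N]\le N\prod_{j=1}^{\ell}\frac{p_j}{1-p_j}+\exp\left(-\frac{(1-2p)^2N}{8}\right).
\]
\end{lemma}
\begin{proof}
Note that $0\le-j_0\le1+\lambda^{-1}\ln(\Delta_0/\bar\Delta)$. Let $\tau$ be the first $k$ with $j_k=\ell+1$, and let $\nu=\min\{\tau,K_\epsilon\}$. Define $V(j)=0$ for $j\le0$, and
\[
V(j+1)-V(j)=\prod_{i=1}^{j}\frac{1-p_i}{p_i}\qquad(0\le j\le\ell).
\]
For $k<\nu$, the conditional expectation of $V(j_{k+1})-V(j_k)$ is at most $1$ if $j_k=0$, and at most $0$ otherwise. Thus $\E V(j_{\min\{N,\nu\}})\le N$. It follows that $\Prob[\tau\le N<K_\epsilon]\le N/V(\ell+1)$, which is at most the first term of the bound.

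It remains to bound $\Prob[\nu>N]$. Let $F$ be the number of unsuccessful iterations $k<\min\{N,\nu\}$ with $j_k\ge0$. Suppose that $\nu>N$, and count the first $N$ iterations.

A successful iteration at a level $j\le0$ reduces $f$ by at least $C_2\gamma^2\bar\Delta^2$. The values $f(x_k)$ never increase, and they fall by at most $\Phi+2\epsilon_f\le2\Phi$ in total. So there are at most $S=8\Phi/(C_2\bar\Delta^2)$ such iterations. Crossings between two adjacent levels alternate in direction. Hence there are at most $F$ successful iterations at levels $j\ge1$, and at most $S-j_0$ unsuccessful iterations at levels $j\le-1$.

Therefore $N\le2S-j_0+2F\le N_0+2F$, which gives $F\ge pN+(1-2p)N/4$. Now $F$ is a sum of $N$ indicators, each with conditional mean at most $p$. By the Azuma--Hoeffding inequality, this event has probability at most $\exp(-(1-2p)^2N/8)$.
\end{proof}

For Haar subspaces we use the following consequence of \cite[Lemma 2.2]{DG}. If $q<n$, $u$ is a unit vector and $t\in(0,1)$, then
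\begin{equation}\label{eq:DG}
\Prob\left[\|Q^Tu\|\le t\sqrt{q/n}\right]\le\exp\left(\frac q2(1-t^2+\ln t^2)\right)\le(\sqrt e\,t)^q.
\end{equation}

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{as:phi} and \ref{as:f} hold, let $\mu$ be the Haar distribution with $q<n$, and let $\delta\in(0,1)$. Put $\bar\Delta=\epsilon\sqrt{q/n}/(14A)$ and assume that $\Delta_0\ge\bar\Delta$. Let $N=\lceil4N_0+32\ln(2/\delta)\rceil$, with $N_0$ as in \eqref{eq:N0}. If $\epsilon_f\le\Phi/2$ and
\begin{equation}\label{eq:uppercond}
\epsilon_f\le\frac{q\epsilon^2}{1600\,ABn}\exp\left(-2\sqrt{\frac{\lambda\ln(2N/\delta)}{q}}\right),
\end{equation}
then Algorithm \ref{alg:fd} satisfies $\Prob[K_\epsilon\le N]\ge1-\delta$.
\end{theorem}
\begin{proof}
Let $\underline\Delta=14B\epsilon_f/(\epsilon\sqrt{q/n})$ and $M=\lceil\sqrt{\ln(2N/\delta)/(q\lambda)}\,\rceil$. By \eqref{eq:uppercond} and $\gamma^3\ge1/8$,
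\[
\frac{\underline\Delta}{\bar\Delta}=\frac{196\,ABn\epsilon_f}{q\epsilon^2}\le\frac18\exp\left(-2\sqrt{\frac{\lambda\ln(2N/\delta)}{q}}\right)\le\gamma^{2M+1}.
\]
Suppose that $k<K_\epsilon$ and $j_k=j\in\{0,\dots,2M\}$. Then $\Delta_k/\bar\Delta\le\gamma^j$ and $\underline\Delta/\Delta_k\le\gamma^{2M-j}$, so
\[
A\Delta_k+\frac{B\epsilon_f}{\Delta_k}\le\frac17\,\gamma^{\min\{j,2M-j\}}\,\epsilon\sqrt{q/n}.
\]
We have $\|\nabla\phi(x_k)\|>\epsilon$ and $\sqrt e/7<1/4$. By Lemma \ref{lem:success} and \eqref{eq:DG}, the iteration is unsuccessful with conditional probability at most $p_j=\frac14\gamma^{q\min\{j,2M-j\}}$. Apply Lemma \ref{lem:walk} with $p=1/4$ and $\ell=2M$. Since $\sum_{j=1}^{2M}\min\{j,2M-j\}=M^2$, it gives
\[
\Prob[K_\epsilon>N]\le N\gamma^{qM^2}+e^{-N/32}\le\delta.\qedhere
\]
\end{proof}

Theorems \ref{thm:lower} and \ref{thm:upper} together determine the noise tolerance.

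\begin{corollary}\label{cor:sharp}
Fix $q,L,\Phi,\Delta_0$ and the scalar parameters of the method. There are $c,C,\epsilon_0>0$, independent of $n$ and $\mu$, such that the following hold for all $n\ge2q$ and $\epsilon\le\epsilon_0$.
\begin{enumerate}
\item For every instance of Algorithm \ref{alg:frame}, $\tol$ is at most $C$ times \eqref{eq:answer}.
\item For Algorithm \ref{alg:fd} with Haar subspaces, $\tol$ is at least $c$ times \eqref{eq:answer}. At or below that noise level, an $\epsilon$-stationary iterate is reached within $\cO(n\epsilon^{-2})$ function values with probability at least $3/4$.
\end{enumerate}
\end{corollary}
\begin{proof}
Take $\delta=1/4$ in both theorems. The quantities $\delta T$ and $2N/\delta$ are both $\Theta(n/\epsilon^2)$. The square roots of their logarithms therefore differ from $\sqrt{\ln(n/\epsilon^2)}$ by a bounded amount. All remaining hypotheses hold for small $\epsilon$, uniformly in $n$.
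\end{proof}

The two theorems are explicit in $\gamma$, so they also apply when $\gamma$ is tuned to the target accuracy. Keep the other parameters fixed. By Theorem \ref{thm:lower}, a tolerance of order $\epsilon^2/n$ requires $D=\cO(1)$, that is,
\[
1-\gamma=\cO\left(\frac{1}{\ln(n/\epsilon^2)}\right).
\]
Conversely, with $\lambda=1/\ln(n/\epsilon^2)$, Theorem \ref{thm:upper} gives a tolerance of order $\epsilon^2/n$ and $N=\cO(n\epsilon^{-2})$. A choice of this kind is shown in \cite[Corollary 1]{JSX} to keep the step size from becoming small. Within Algorithm \ref{alg:frame} it is also necessary for a tolerance of this order, whatever the models and the distribution of the subspaces.

\section{Subspaces that are well aligned with a fixed probability.}
\label{sec:poly}
Theorem \ref{thm:upper} uses the whole lower tail \eqref{eq:DG}. With exact values much less is needed. The analysis in \cite[Section 6]{CS} requires only that, for some $\kappa\in(0,1]$ and $\theta>1/2$,
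\begin{equation}\label{eq:aligned}
\Prob\big[\|Q^Tu\|\ge\kappa\big]\ge\theta\qquad\text{for every unit vector }u.
\end{equation}
In the notation of \cite{CS}, $\kappa^2=1-\kappa_g^2$. By \cite[Lemma 6.7]{CS}, Haar subspaces with $q\ge3$ satisfy \eqref{eq:aligned} with $\kappa^2=q/(10n)$ and $\theta=243/443$. We now show that no analysis based on \eqref{eq:aligned} alone can come close to \eqref{eq:answer}.

\begin{theorem}\label{thm:poly}
Fix $q,L,\Phi,\Delta_0$, the scalar parameters of the method, and $\theta\in(1/2,1)$. Let $\alpha=\lambda^{-1}\ln\frac{\theta}{1-\theta}$. There are $c,C,\epsilon_0>0$ such that the following hold for all $n$, $\mu$, $\kappa\in(0,1]$ and $\epsilon\le\epsilon_0$.
\begin{enumerate}
\item If $\mu$ satisfies \eqref{eq:aligned}, then Algorithm \ref{alg:fd} has $\tol\ge c\,(\kappa\epsilon)^{2+2/\alpha}$.
\item Suppose that some unit vector $v$ satisfies $\Prob[Q^Tv=0]\ge1-\theta$ and $\|Q^Tv\|\le\kappa$ almost surely. Then every instance of Algorithm \ref{alg:frame} that sets $\Delta_{k+1}=\gamma^{-1}\Delta_k$ on successful iterations has $\tol\le C\,(\kappa\epsilon)^{2+2/\alpha}$.
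\end{enumerate}
\end{theorem}
\begin{proof}
Write $\vartheta=\theta/(1-\theta)=e^{\alpha\lambda}$.

For the first statement let $\bar\Delta=\kappa\epsilon/(2A)$, which is at most $\Delta_0$ for small $\epsilon$. Let $N$ be the least integer such that $N\ge2N_0/(2\theta-1)$ and $\exp(-(2\theta-1)^2N/8)\le1/8$. Then $N=\cO((\kappa\epsilon)^{-2})$. Put $\ell=\lceil\ln(8N)/(\alpha\lambda)\rceil$, so that $N\vartheta^{-\ell}\le1/8$ and $\gamma^{\ell+1}\ge(8N)^{-1/\alpha}/4$. Suppose that
\[
\epsilon_f\le\frac{(\kappa\epsilon)^2}{16AB}\,(8N)^{-1/\alpha},
\]
which implies $\epsilon_f\le\Phi/2$ for small $\epsilon$. At levels $0,\dots,\ell$ we then have $A\Delta_k+B\epsilon_f/\Delta_k\le\kappa\epsilon$. By Lemma \ref{lem:success} and \eqref{eq:aligned}, Lemma \ref{lem:walk} applies with $p_j=p=1-\theta$. It gives $\Prob[K_\epsilon>N]\le1/4$.

For the second statement we use \eqref{eq:instance} with the given $v$. Let $X=\sigma^2\kappa^2/C_2$ and $0<h\le X$, and put
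\[
\Delta_+=\frac{4\sigma\kappa}{C_2},\qquad\Delta_-=\frac{h}{2\sigma\kappa}.
\]
Lemma \ref{lem:progress} gives $d_k\le2X$ for all $k$. An iteration with $\Delta_k>\Delta_+$ is blocked and has $C_2\Delta_k^2>2h$, so it is unsuccessful by Lemma \ref{lem:blocked}. Thus the iterate does not move until the radius is at most $\Delta_+/\gamma$, and afterwards the radius never exceeds this value. We may therefore assume that $\Delta_0\le\Delta_+/\gamma$, and define integers $i_k\ge0$ by $\gamma^{i_k}\Delta_+<\Delta_k\le\gamma^{i_k-1}\Delta_+$.

An iteration with $a_k=0$ is unsuccessful. So $i_k$ rises by one with conditional probability at least $1-\theta$, and with probability one if $i_k=0$. Otherwise it falls by one. Let $\ell=2+\lceil\lambda^{-1}\ln(8X/h)\rceil$, and let $\tau$ be the first $k$ with $i_k\ge\ell$. Since $\Delta_-/\Delta_+=h/(8X)$, we have $\Delta_\tau\le\gamma\Delta_-$. Every iteration with $\Delta_k\le\Delta_-$ is blocked. By induction and Lemma \ref{lem:blocked}, all iterations from $\tau$ on are blocked, at most one of them is successful, and $\sum_{k\ge\tau}d_k\le h/2$.

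To bound $\E\tau$, let
\[
W(i)=\frac{2(1-\theta)}{(2\theta-1)^2}\,\vartheta^i-\frac{i}{2\theta-1}.
\]
For $i\ge0$ we have $W(i+1)-W(i)=(2\vartheta^i-1)/(2\theta-1)\ge1$. For $i\ge1$ we have $(1-\theta)W(i+1)+\theta W(i-1)=W(i)+1$. Thus $W(i_k)-k$ is a submartingale. Stopping it at $\min\{\tau,N\}$ and letting $N\to\infty$ gives $\E\tau\le W(\ell)-W(0)\le\vartheta^\ell/(2\theta-1)^2$; the bound is trivial if $i_0\ge\ell$. Also $\vartheta^\ell\le\vartheta^3(8X/h)^\alpha$. By \eqref{eq:markov},
\[
\Prob[K_\epsilon<\infty]\le\frac2\Phi\left(2X\,\E\tau+\frac h2\right)\le\frac{5\vartheta^3X}{(2\theta-1)^2\Phi}\left(\frac{8X}{h}\right)^{\alpha}.
\]
This is at most $1/4$ for $h=C'X^{1+1/\alpha}$, where $C'$ depends only on $\theta,\gamma,\Phi$. Since $X=4(\kappa\epsilon)^2/C_2$, this choice satisfies $h\le X$ for small $\epsilon$.
\end{proof}

Both parts of the theorem can apply to the same distribution, with essentially the constants of \cite{CS}.

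\begin{proposition}\label{prop:example}
Let $q\ge4$, $n\ge2q$ and $\theta=243/443$. There is a distribution $\mu$ that satisfies \eqref{eq:aligned} with $\kappa^2=q/(20n)$, and for which Algorithm \ref{alg:fd} has
\[
\tol=\Theta\big((\epsilon^2/n)^{1+1/\alpha}\big)
\]
for small $\epsilon$, with constants independent of $n$.
\end{proposition}
\begin{proof}
Fix a unit vector $v$, and let $w_1,\dots,w_q$ be a Haar distributed orthonormal system in $v^\perp$. With probability $1-\theta$, let $Q$ have these columns. With probability $\theta$, replace the first column by $\sqrt{q/n}\,v+\sqrt{1-q/n}\,w_1$. The hypothesis of the second part of Theorem \ref{thm:poly} then holds with $\sqrt{q/n}$ in place of $\kappa$. It remains to verify \eqref{eq:aligned} with $\kappa^2=q/(20n)$. Write the unit vector $u$ as $\xi v+u'$ with $u'\perp v$. We may assume that $\xi\ge0$.

If $\xi\le1/2$, apply \cite[Lemma 6.7]{CS} to $w_2,\dots,w_q$ in $v^\perp$. With probability at least $\theta$,
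\[
\|Q^Tu\|^2\ge\frac{q-1}{10(n-1)}\cdot\frac34\ge\kappa^2.
\]

If $\xi>1/2$, then $\xi\sqrt{q/n}\ge2\kappa$. The variable $Y=w_1^Tu'$ is symmetric. Let $s=\Prob[|Y|\ge\kappa]$. If the first column is kept, then $\|Q^Tu\|\ge\kappa$ with probability at least $s$. If it is replaced, then $\|Q^Tu\|<\kappa$ forces $Y\le-\kappa$, which has probability $s/2$. Hence $\Prob[\|Q^Tu\|\ge\kappa]\ge(1-\theta)s+\theta(1-s/2)\ge\theta$, because $\theta\le2/3$.
\end{proof}

For $\gamma=1/2$ we have $\alpha\approx0.281$, so the tolerance in Proposition \ref{prop:example} has order about $(\epsilon^2/n)^{4.56}$. With exact values, this distribution and the Haar distribution have complexity bounds of the same order.

A polynomial loss also occurs for a common choice of subspace. The span of $q\ge2$ independent uniform vectors in $\{-1,1\}^n$ is orthogonal to $e_1-e_2$ with probability $2^{-q}$. The proof of the second part of Theorem \ref{thm:poly} does not use the dimension of the subspace, so it applies even when these vectors are linearly dependent. With $\kappa=1$, it gives $\tol=\cO(\epsilon^{2+2/\alpha})$ for $\alpha=\lambda^{-1}\ln(2^q-1)$. For $q=3$ and $\gamma=1/2$ the exponent is about $2.71$.

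\section{Conclusions}
The noise guarantee of the full-space methods in \cite{CS} does not extend to their subspace versions with fixed parameters. The best possible tolerance has order \eqref{eq:answer}, and finite differences in Haar subspaces attain it. Higher degree models, better geometry and other distributions of independent subspaces can improve it only by a constant factor. Distributions that look equally good with exact values can differ polynomially under noise.

The loss comes from shrinking the radius after every unproductive subspace. It disappears when $1-\gamma$ has order $1/\ln(n/\epsilon^2)$. Our negative results do not cover methods that bound the radius from below or reset it, or that choose subspaces using earlier function values. Whether such adaptive subspaces alone can restore a tolerance of order $\epsilon^2/n$ is a question we leave open.

\end{document}
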